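\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\CRN}{\mathrm{CRN}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A sharp threshold for common random number simulation of Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common random number (CRN) simulation assesses the convergence of a Markov chain by passing two copies through the same random maps. A chain has many representations by random maps, and we ask whether the best of them can do what an ordinary coupling does. For the random scan Gibbs sampler on $d$ categorical variables, an ordinary coupling contracts whenever the Dobrushin coefficient $\alpha$ is less than $1$. We prove that the corresponding threshold for CRN simulation is exactly $1/2$. For $\alpha\le 1/2$, one explicit representation succeeds in polynomial time for every target. For each $\alpha>1/2$, there are targets on a fixed alphabet for which the sampler mixes in $O(d\log d)$ iterations, but every representation keeps the two copies apart for $\exp(d^{\gamma})$ iterations, where $\gamma>0$. The same threshold governs the coalescence time in coupling from the past.
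\end{abstract}

\tableofcontents

\section{Introduction}

A user of Markov chain Monte Carlo (MCMC) has to decide how long to run the chain. Analytic convergence bounds are often unavailable or very conservative, so it is attractive to obtain a bound from simulation. A simple way to do so is to run the same program twice, with the same seed and different initial values, and record the distance between the runs. This is common random number (CRN) simulation. Johnson \cite{johnson} proposed it as a diagnostic. Sixta, Rosenthal and Brown \cite{srb} turned it into an upper bound on the Wasserstein distance to stationarity, which for their Gibbs samplers is far smaller than the available drift and minorization bounds.

The result of a CRN simulation depends on how the program turns random numbers into a transition, that is, on the representation of the chain by random maps. Sixta and Rosenthal \cite{sr} prove that CRN is an optimal coordinatewise coupling when the maps are monotone. They show that a poor representation can sometimes be improved by rewriting it, and note that the conditions under which CRN is optimal have not been characterized. This leads to a basic question. \emph{If some coupling brings two copies of a chain together quickly, is there a representation for which CRN simulation does so too?}

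We answer this question in the classical setting for coupling arguments, the random scan Gibbs sampler under Dobrushin's condition. The Dobrushin coefficient $\alpha$ measures the total influence of one coordinate on the full conditional distributions of the others. If $\alpha<1$, then coupling the full conditionals maximally makes two copies meet within $O(d\log d)$ iterations in dimension $d$ \cite{dobrushin,bubleydyer}.

For CRN simulation the critical value is $1/2$. When $\alpha\le 1/2$, drawing each coordinate by a race of exponential clocks succeeds in polynomial time (Theorem \ref{thm:upper}). This follows readily from known results on correlated sampling. Our main result, Theorem \ref{thm:lower}, is the converse. For every $\alpha>1/2$ there are Gibbs samplers with coefficient at most $\alpha$ for which \emph{every} representation needs stretched exponential time. The maps may read the whole state, may update different coordinates in the two copies, and may be arbitrarily expensive to compute. The targets can even be taken within a factor $1+o(1)$ of the uniform distribution. To our knowledge, this is the first superpolynomial separation between Markovian couplings and couplings by common random maps, for any family of Markov chains.

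It is known that in a single step, a shared seed can double the probability that two draws disagree \cite{kt,bavarian,angelspinka}. The difficulty is to show that this loss recurs at every step. A representation can be exactly optimal on some pairs of states, and it also controls which pairs are visited. We show that it cannot keep the two copies on its favourable pairs, because the state of one copy says too little about where it differs from the other.

Section \ref{sec:background} fixes notation. Section \ref{sec:threshold} states the threshold, derives its consequences for the bound of \cite{srb} and for coupling from the past, and compares it with earlier work. Section \ref{sec:model} constructs the targets and deduces Theorem \ref{thm:lower} from a sequence of lemmas. The remaining proofs are collected in Section \ref{sec:appendix}.

\section{Background and Notation}\label{sec:background}

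\paragraph{Metrics on distributions}
The state space is $\mathcal X=\mathcal A^d$, where the alphabet $\mathcal A$ has $q$ elements. We call the coordinates \emph{sites}. The Hamming distance $\rho(x,y)$ is the number of sites at which $x$ and $y$ differ. We write $W_\rho(\mu,\nu)=\inf_{X\sim\mu,Y\sim\nu}E[\rho(X,Y)]$ for the Wasserstein distance and $\|\mu-\nu\|_{TV}$ for the total variation distance, so that $\|\mu-\nu\|_{TV}\le W_\rho(\mu,\nu)$. The law of $X$ is $\mathcal L(X)$.

\paragraph{Gibbs samplers}
Let $\pi$ be a strictly positive distribution on $\mathcal X$, and let $\pi_i(\cdot\mid x)$ be the conditional law of site $i$ given the other coordinates of $x$. One iteration of the random scan Gibbs sampler chooses $i$ uniformly and redraws $x_i$ from $\pi_i(\cdot\mid x)$. The \emph{Dobrushin coefficient} is
\[
\alpha(\pi)=\max_j\sum_{i}R_{ij},\qquad
R_{ij}=\max_{x,y\text{ equal outside }j}\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid y)\|_{TV}.
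\]
Changing one site at a time shows that
\begin{equation}\label{eq:influence}
\sum_i\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid y)\|_{TV}\le\alpha(\pi)\rho(x,y).
\end{equation}

\paragraph{Markovian couplings}
A Markovian coupling assigns to each pair $(x,y)$ a coupling of the transitions from $x$ and from $y$. For example, we can choose the same site in both copies and couple its two conditional laws maximally. By Equation \ref{eq:influence}, each iteration then multiplies the expected distance by at most $1-(1-\alpha(\pi))/d$. This gives the classical bound \cite{dobrushin,bubleydyer}
\begin{equation}\label{eq:dobrushin}
W_\rho(\mathcal L(X_n),\pi)\le d\left(1-\frac{1-\alpha(\pi)}{d}\right)^n .
\end{equation}

\paragraph{Representations and CRN}
A \emph{representation} of the sampler is a random map $k_\theta:\mathcal X\to\mathcal X$ such that, for every $x$, the state $k_\theta(x)$ has the law of one iteration from $x$. Nothing else is assumed about it. CRN simulation takes i.i.d.\ copies $\theta_1,\theta_2,\ldots$ of $\theta$, independent of the initial values, and sets
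\[
X_n=k_{\theta_n}(X_{n-1}),\qquad Y_n=k_{\theta_n}(Y_{n-1}).
\]
The \emph{coalescence time} $N_{\mathrm{coal}}$ is the first $n$ for which $k_{\theta_n}\circ\cdots\circ k_{\theta_1}$ is constant. It has the same law as the number of maps required by coupling from the past \cite{proppwilson}.

\paragraph{The CRN bound}
Let $X_0\sim\mu$ and $Y_0\sim\nu$ be independent, with $\nu$ strictly positive. For $r,s\ge1$, let $K_s(\pi,\nu)$ be the norm of $\pi/\nu$ in $L^{s/(s-1)}(\nu)$, where $s=1$ gives the supremum norm. Theorems 3.1 and 3.2 of \cite{srb} bound $W_\rho(\mathcal L(X_n),\pi)$ by
\begin{equation}\label{eq:crn}
\CRN_n=K_s(\pi,\nu)^{1/r}\,E\left[\rho(X_n,Y_n)^{rs}\right]^{1/(rs)},
\end{equation}
in which the expectation is estimated by simulation.

\section{The threshold for CRN simulation}\label{sec:threshold}

We begin with the representation that works up to the threshold. It is also known as the Gumbel-max method.

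\begin{algorithm}
\caption{One Gibbs iteration by an exponential race}\label{alg:race}
\begin{algorithmic}
\State Draw $I\sim\mathrm{Unif}\{1,\ldots,d\}$ and $E_c\sim\mathrm{Exp}(1)$ for $c\in\mathcal A$, all independent
\State $\theta\gets(I,(E_c)_{c\in\mathcal A})$
\State $k_\theta(x)_I\gets\argmin_{c\in\mathcal A}E_c/\pi_I(c\mid x)$
\State $k_\theta(x)_j\gets x_j$ for $j\ne I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $\alpha(\pi)\le1/2$, and put
\[
\delta_\pi=\max\left\{\frac{1-2\alpha(\pi)}{d},\frac1{3d^2}\right\}.
\]
CRN simulation with Algorithm \ref{alg:race} satisfies
$E[\rho(X_n,Y_n)]\le(1-\delta_\pi)^nE[\rho(X_0,Y_0)]$.
\end{theorem}

Section \ref{pf:upper} gives the short proof. Our main result is that no choice of representation improves the constant $1/2$.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(1/2,1)$ there are an integer $q$ and a constant $\gamma>0$ with the following property. For all sufficiently large $d$, there is a distribution $\pi$ on $\mathcal A^d$, with $|\mathcal A|=q$, such that:
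\begin{enumerate}
\item $\alpha(\pi)\le\alpha$, and $|q^d\pi(x)-1|\le d^{-1/2}$ for every $x$.
\item For every representation of the random scan Gibbs sampler for $\pi$, and all initial values with $\rho(X_0,Y_0)\ge\sqrt d$, CRN simulation satisfies
\[
P\Big(\rho(X_n,Y_n)\ge d^\gamma\text{ for all }n\le\exp(d^\gamma)\Big)\ge1-\exp(-d^\gamma).
\]
\end{enumerate}
\end{theorem}

We prove this in Section \ref{sec:model}. The two theorems give the following dichotomy.

\begin{corollary}\label{cor:bound}\leavevmode
\begin{enumerate}
\item Suppose that $\alpha(\pi)\le1/2$. Use Algorithm \ref{alg:race}, and take $\nu$ uniform and $r=s=1$. Then both $\CRN_n$ and $P(N_{\mathrm{coal}}>n)$ are at most $dq^d(1-\delta_\pi)^n$. In particular, both fall below any fixed tolerance within $O(d^3\log q)$ iterations.
\item Let $\pi$ be as in Theorem \ref{thm:lower}, with $d$ large. Then $W_\rho(\mathcal L(X_n),\pi)\le de^{-(1-\alpha)n/d}$. However, for every representation, every choice of $\mu,\nu,r,s$, and every $n\le\exp(d^\gamma)$,
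\[
\CRN_n\ge d^\gamma/2\qquad\text{and}\qquad P(N_{\mathrm{coal}}\le n)\le\exp(-d^\gamma).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, $K_1(\pi,\nu)\le q^d$, so Theorem \ref{thm:upper} bounds $\CRN_n$. To bound the coalescence time, compare each of the $q^d$ initial states with one fixed state and use a union bound.

In the second part, the Wasserstein bound is Equation \ref{eq:dobrushin}, and the bound on $N_{\mathrm{coal}}$ is immediate from Theorem \ref{thm:lower}. As in \cite{srb}, a change of measure and H\"older's inequality give
\[
E_{\mu\otimes\pi}[\rho(X_n,Y_n)^r]
=E_{\mu\otimes\nu}\left[\frac{\pi(Y_0)}{\nu(Y_0)}\rho(X_n,Y_n)^r\right]\le\CRN_n^r ,
\]
where the subscript is the law of $(X_0,Y_0)$. Thus $\CRN_n\ge E_{\mu\otimes\pi}[\rho(X_n,Y_n)]$. Since $\pi$ is nearly uniform, under $\mu\otimes\pi$ we have $\rho(X_0,Y_0)\ge\sqrt d$ with probability $1-o(1)$, uniformly in $\mu$. Theorem \ref{thm:lower} finishes the proof.
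\end{proof}

\begin{remark}
The H\"older argument above is valid for any Markovian coupling. So when $1/2<\alpha(\pi)<1$, the bound in Equation \ref{eq:crn} can be rescued by using maximal couplings of the full conditionals. The price is a program that reads both states at once. Theorem \ref{thm:lower} says that rewriting the program for a single iteration of a single chain is not enough.
\end{remark}

\begin{remark}\label{rem:star}
The independence of the maps is essential. One can run a reference chain and couple the chains from all $q^d$ initial states maximally to it. Each then approaches the reference at the rate in Equation \ref{eq:dobrushin}. The resulting maps are not independent, since they depend on the state of the reference. A proof of Theorem \ref{thm:lower} must therefore use more than the fact that all states are coupled at once.
\end{remark}

\begin{remark}
The threshold concerns the class of all finite alphabets. In our construction, $q$ grows and $\gamma$ shrinks as $\alpha\downarrow1/2$, and we have not optimized either. For $q=2$, inverting the distribution function is a maximal coupling for every pair, so CRN works for all $\alpha<1$. We do not determine the threshold for a fixed $q\ge3$, or for the systematic scan.
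\end{remark}

\paragraph{The approach of correlated sampling}
All distributions on a finite set can be sampled from one seed so that any two at total variation distance $t$ disagree with probability at most $2t/(1+t)$. This goes back to Broder \cite{broder}, Kleinberg and Tardos \cite{kt} and Holenstein \cite{holenstein}. The exponential race is analyzed by Angel and Spinka \cite{angelspinka}, and Li and Anantharam \cite{lianantharam} treat general metrics. Liu and Yin \cite{liuyin} combine such couplings with Dobrushin influences to simulate Gibbs samplers in parallel. Theorem \ref{thm:upper} is a direct application of these ideas.

The factor $2$ cannot be improved in one step \cite{kt,bavarian,angelspinka}. The standard obstruction is a family of distributions each of which omits one value, and Lemma \ref{lem:cycle} is a version of it. Such bounds concern a prescribed family of pairs. They say nothing about the pairs visited by a simulation, and Remark \ref{rem:star} shows that they do not by themselves compound over time.

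\paragraph{The approach of Kumar and Ramesh \cite{kumarramesh}}
Kumar and Ramesh found rapidly mixing chains for which every Markovian coupling is exponentially slow. Burdzy and Kendall \cite{burdzykendall} studied when Markovian couplings attain the true convergence rate. These results limit CRN simulation because they limit all Markovian couplings. In Theorem \ref{thm:lower}, the standard Markovian coupling contracts from every pair of states, so arguments of that kind cannot apply.

\paragraph{The approach of damage spreading}
In physics, the failure of two copies with common random numbers to meet is called damage spreading. Bernard, Chanal and Krauth \cite{bck} observe it numerically in spin glasses and hard spheres, and find that the transition depends on the algorithm. Theorem \ref{thm:lower} gives a case of damage spreading that no use of the random numbers can remove.

\section{Gibbs sampler for a model with quadratic factors}\label{sec:model}

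Fix $\alpha\in(1/2,1)$ and $a\in(1/2,\alpha)$. Define the constants
\[
g=2a-1,\qquad \varepsilon=\frac g{200},\qquad t_0=\frac{17}{g},\qquad
\kappa=\left\lceil\frac{300}\varepsilon\right\rceil,\qquad
\Delta=\left\lceil\frac{\kappa+1}\varepsilon\right\rceil .
\]
Fix a prime $q\ge(10\Delta/\varepsilon)^3$, and let the alphabet be the field $\F_q$. The quantities that depend on $d$ are
\[
m=\lfloor d^{1/\kappa}\rfloor,\qquad w=\frac{\Delta d}{m^2},\qquad
\lambda=\frac a{\Delta w},\qquad \eta=q\lambda,\qquad \tau=m^{-4}.
\]
We will often use that
\begin{equation}\label{eq:sizes}
w\ge m^{\kappa-2},\qquad \lambda d\le m^2,\qquad \eta\le qm^{2-\kappa}.
\end{equation}
From now on $d$ is sufficiently large. The meaning of ``sufficiently large'' and all $O(\cdot)$ and $o(\cdot)$ terms depend only on the constants above. In particular, they do not depend on the representation.

The model has $m^2$ factors. Each factor $e$ is a set of sites, and $\Gamma(S)$ denotes the collection of factors that meet a set $S$ of sites.

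\begin{lemma}\label{lem:exist}
There are $m^2$ factors, with every site in exactly $\Delta$ of them, and symmetric matrices $M^e\in\F_q^{e\times e}$ such that:
\begin{enumerate}
\item[(a)] Every factor has $(1+o(1))w$ sites, and two distinct factors share at most $2\Delta w/m^2$ sites.
\item[(b)] $|\Gamma(S)|\ge(1-\varepsilon)\Delta|S|$ whenever $|S|\le m$.
\item[(c)] The diagonal entries of $M^e$ are zero and all its other entries are nonzero. If $u\in\F_q^e$ has between $1$ and $m^4$ nonzero entries, then $M^eu$ has at least $w/4$ nonzero entries.
\end{enumerate}
\end{lemma}

A random choice has these properties, as we check in Section \ref{pf:model}.

\begin{example}[A model with quadratic factors]\label{ex:model}
For $x\in\F_q^d$, let
\[
Q_e(x)=\sum_{j,l\in e,\ j<l}M^e_{jl}x_jx_l,\qquad
\pi(x)\propto\prod_e\left(1-\eta\,\mathbf 1\{Q_e(x)=0\}\right).
\]
\end{example}

\paragraph{The full conditional distributions.}
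For $i\in e$, write $Q_e(x)=A(x)+x_iB(x)$, where $A$ and $B$ do not involve $x_i$. If $B(x)\ne0$, we say that $e$ \emph{penalizes} the value $-A(x)/B(x)$ at site $i$. If $B(x)=0$, the factor does not depend on $x_i$ and penalizes no value. Therefore
\begin{equation}\label{eq:conditional}
\pi_i(c\mid x)\propto(1-\eta)^{\#\{e\ni i\,:\ e\text{ penalizes }c\text{ at }i\}},
\end{equation}
and the normalizing constant lies between $q-\Delta\eta$ and $q$.

\begin{lemma}\label{lem:dobrushin}
The distribution in Example \ref{ex:model} satisfies part 1 of Theorem \ref{thm:lower}.
\end{lemma}

This is also proved in Section \ref{pf:model}.

\paragraph{The rate of new disagreements.}
Fix any representation $k_\theta$. A \emph{birth} at site $i$ is an iteration at which the two copies go from agreeing to disagreeing at $i$. A \emph{death} is the reverse. Each copy changes at most one site in an iteration, so there are at most two such events per iteration.

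If $x_i=y_i$, define
\[
\tilde b_i(x,y)=d\cdot P\big(k_\theta(x)_i\ne k_\theta(y)_i\big),\qquad
b_i(x,y)=\min\{\tilde b_i(x,y),\eta\}.
\]
If $x_i\ne y_i$, set both to zero. Thus $b_i$ is a truncated birth rate per $d$ iterations. The total $b=\sum_ib_i$ satisfies $b\le qm^2$.

Under the maximal coupling, a disagreement dies at rate about $1$ and causes births at rate about $a$. We will show that under CRN the birth rate is effectively at least $2a$, up to a small error. The factor $2$ appears because a function on a cycle that changes once must change twice.

\begin{definition}
Let $\mathcal Z$ be a set of states with the same $i$th coordinate. Its \emph{views} at $i$ are the distinct pairs $(e,z|_e)$ with $e\ni i$ and $z\in\mathcal Z$. We call $\mathcal Z$ \emph{generic} at $i$ if every view penalizes a value at $i$, and these values are all different.
\end{definition}

\begin{lemma}\label{lem:cycle}
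Let $z_0,z_1,\ldots,z_l=z_0$ be states with the same $i$th coordinate. If they form a generic set with $J$ views at $i$, then
\[
\sum_{j=1}^lb_i(z_{j-1},z_j)\ge2\lambda(J-\Delta).
\]
\end{lemma}

A little noise makes a set generic. Let $\xi_t\in\F_q^d$ be obtained from the zero vector by selecting each site independently with probability $1-e^{-t}$ and giving the selected sites independent uniform values.

\begin{lemma}\label{lem:generic}
Let $\mathcal Z$ be a nonempty set of states with the same $i$th coordinate, diameter at most $m^4$, and $J$ views at $i$. For $t\in[m^{-5},\tau]$, the translate $\mathcal Z+\xi_t$, which also has $J$ views, is generic at $i$ with probability at least $1-3J^2/q$.
\end{lemma}

Both lemmas are proved in Section \ref{pf:cycle}. The sampler supplies this noise itself. Over a short period, the difference $u$ between the copies typically stays fixed while many other sites are redrawn. The relevant birth rate is therefore the average
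\[
\bar b(x,u)=\frac1\tau\int_0^\tau E\big[b(x+\xi_t,\,x+\xi_t+u)\big]\,\mathrm dt .
\]

The next lemma concerns a difference with a fixed part and a widely spread random part. Each disagreement in the fixed part contributes about $a$ to the birth rate, and each one in the random part contributes about $2a$.

\begin{lemma}\label{lem:spread}
Let $x,u_0\in\F_q^d$ and $C=\supp u_0$. Let $v$ be a random vector that vanishes on $C$. Suppose that $S=C\cup\supp v$ always has at most $m$ sites, and that
\begin{equation}\label{eq:spread}
P(H\subset\supp v)\le m^{-14|H|}\qquad\text{for every set $H$ of sites.}
\end{equation}
Then $E[\bar b(x,u_0+v)]\ge a\big(2E|S|-|C|\big)-8\varepsilon m$.
\end{lemma}

In Section \ref{pf:spread} we prove this by building a cycle from independent copies of $v$ and hiding them in the noise. Condition \ref{eq:spread}, and the way we later obtain it by fixing a core, come from work on the sunflower lemma \cite{alwz}. The second moment calculation that hides $v$ is of the kind used in \cite{mnsz}.

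\paragraph{New disagreements cannot be located from one copy.}
We now perform the iterations at the times of an independent Poisson process of rate $d$, from fixed initial states. Write $X(t),Y(t)$ for the two copies, $U(t)=Y(t)-X(t)$, and $S(t)=\supp U(t)$. Births at $i$ then occur at rate $\tilde b_i$.

When an iteration from $(x,y)$ produces a birth at $i$, we \emph{flag} it with probability $b_i(x,y)/\tilde b_i(x,y)$, using an independent coin. Flagged births at $i$ occur at rate $b_i\le\eta$. Let $F(t)$ be the set of sites flagged by time $t$, and put
\[
T(t)=S(t)\cap F(t),\qquad \Phi(t)=|S(t)|+|T(t)|.
\]
The flags are used only in the analysis and do not affect the chains.

\begin{lemma}\label{lem:guess}
Let $x\mapsto C(x)$ assign to each state a set of at most $m$ sites. For every $t\le t_0$,
\[
P\big(|F(t)\cap C(X(t))|\ge\varepsilon m\big)\le m^{-17m}.
\]
\end{lemma}

We prove this in Section \ref{pf:guess}. It forces almost all flagged disagreements into the random part in Lemma \ref{lem:spread}, which yields a bound on the pairs actually visited.

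\begin{lemma}\label{lem:deficient}
Call a time $t$ \emph{deficient} if $|S(t)|\le m$ and
\[
\bar b(X(t),U(t))<a\Phi(t)-10\varepsilon m .
\]
Each fixed $t\le t_0$ is deficient with probability at most $m^{-m}$.
\end{lemma}

\begin{proof}
We omit $t$ from the notation. Let $D_x$ be the event that $t$ is deficient and $X=x$, and suppose that $P(D_x)>0$. Choose $u_0\in\F_q^d$ to maximize
\[
m^{15|\supp u_0|}\,P\big(D_x\cap\{U=u_0\text{ on }\supp u_0\}\big).
\]
Let $C(x)=\supp u_0$, and let $D_x'$ be the event in this display. Since the zero vector is a candidate, the maximum is at least $P(D_x)$. It follows that $|C(x)|\le m$ and $P(D_x')\ge m^{-15m}P(D_x)$.

Condition on $D_x'$ and put $v=U-u_0$, which vanishes on $C(x)$. Let $H$ be disjoint from $C(x)$. By maximality, $v$ takes any prescribed nonzero values on $H$ with conditional probability at most $m^{-15|H|}$. There are at most $q^{|H|}\le m^{|H|}$ choices of these values, so Condition \ref{eq:spread} holds. Lemma \ref{lem:spread} and the definition of deficiency give, with expectations conditional on $D_x'$,
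\[
a\big(2E|S|-|C(x)|\big)-8\varepsilon m<a\big(E|S|+E|T|\big)-10\varepsilon m .
\]
Both $T$ and $C(x)$ are subsets of $S$, and $a<1$. Hence
\[
E|T\cap C(x)|\ge E|T|+|C(x)|-E|S|>2\varepsilon m .
\]
As $|T\cap C(x)|\le m$, this implies $P(|T\cap C(x)|\ge\varepsilon m\mid D_x')\ge\varepsilon$.

Set $C(x)=\emptyset$ when $P(D_x)=0$. Summing over $x$ and applying Lemma \ref{lem:guess}, we obtain
\[
\varepsilon m^{-15m}P(t\text{ is deficient})\le P\big(|F\cap C(X)|\ge\varepsilon m\big)\le m^{-17m}.\qedhere
\]
\end{proof}

\paragraph{The two copies stay apart.}
A flagged birth increases $\Phi$ by $2$, and by Lemma \ref{lem:deficient} such births occur at rate at least about $a\Phi$. Deaths decrease $\Phi$ at rate at most about $\Phi$. The net drift is thus at least about $(2a-1)\Phi$, which is positive because $a>1/2$. Section \ref{pf:escape} makes this precise and proves the following.

\begin{lemma}\label{lem:escape}
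There is a constant $c_0>0$, independent of $d$ and of the representation, with the following property. If $m/2\le\rho(X_0,Y_0)\le m$, then with probability at least $1-e^{-c_0m}$ the distance rises above $m$ before it falls below $m/8$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\pi$ from Example \ref{ex:model} and $\gamma=1/(2\kappa)$. Part 1 is Lemma \ref{lem:dobrushin}. For part 2, the initial distance is at least $\sqrt d>m$, and the distance changes by at most $2$ in an iteration. So whenever it passes from above $m$ to at most $m$, it lands in $[m/2,m]$. Apply Lemma \ref{lem:escape} at each such passage, using the strong Markov property. There are at most $N$ passages in $N$ iterations, so
\[
P\Big(\min_{n\le N}\rho(X_n,Y_n)<m/8\Big)\le Ne^{-c_0m}.
\]
Since $m=\lfloor d^{2\gamma}\rfloor$, the result follows by taking $N=\lfloor\exp(d^\gamma)\rfloor$.
\end{proof}

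\section{Appendix}\label{sec:appendix}

We use the following elementary fact several times. Suppose that the conditional probabilities of a sequence of events, each given the past, always sum to at most $\delta\le1$. Then
\begin{equation}\label{eq:count}
P(\text{at least $j$ of the events occur})\le\delta^j .
\end{equation}
Indeed, at the start and after each occurrence, the conditional probability of a further occurrence is at most $\delta$. The same holds in continuous time when the integrated rate is at most $\delta$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Let $p,p'$ be positive distributions on $\mathcal A$ at total variation distance $t$. The value $c$ wins both races exactly when $E_{c'}\ge E_c\max\{p_{c'}/p_c,\,p'_{c'}/p'_c\}$ for all $c'$. This has probability
\[
\Big(\sum_{c'}\max\{p_{c'}/p_c,\,p'_{c'}/p'_c\}\Big)^{-1}
\ge\frac{\min\{p_c,p'_c\}}{\sum_{c'}\max\{p_{c'},p'_{c'}\}}
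=\frac{\min\{p_c,p'_c\}}{1+t}.
\]
Summing over $c$, the winners differ with probability at most $2t/(1+t)$.

Let $\rho=\rho(x,y)\ge1$ and $t_i=\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid y)\|_{TV}$. Then
\[
E[\rho(k_\theta(x),k_\theta(y))]\le\rho-\frac\rho d+\frac1d\sum_i\frac{2t_i}{1+t_i}.
\]
By Equation \ref{eq:influence}, the sum is at most $2\alpha(\pi)\rho$. Also $\sum_it_i\le\rho/2$, so by concavity the sum is at most
\[
\frac{\rho}{1+\rho/(2d)}=\rho-\frac{\rho^2}{2d+\rho}\le\rho-\frac\rho{3d}.
\]
These two bounds give the contraction factor $1-\delta_\pi$, which we iterate.\qed

\subsection{Proofs of Lemmas \ref{lem:exist} and \ref{lem:dobrushin}}\label{pf:model}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
Let each site independently join a uniformly chosen set of $\Delta$ factors. The size of a factor is binomial with mean $w$. The size of the intersection of two factors is binomial with mean at most $\Delta w/m^2$, and $\Delta w/m^2\ge m^{\kappa-4}$. Chernoff's inequality and a union bound give (a) with probability $1-o(1)$.

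For (b), fix a set of $j\le m$ sites and reveal their $\Delta j$ choices one at a time. Each repeats an earlier choice with conditional probability at most $\Delta m/(m^2-\Delta)\le2\Delta/m$. Property (b) can fail only if there are at least $\varepsilon\Delta j$ repeats. Its failure probability is therefore at most
\[
\sum_{j=1}^m\left(d\,2^\Delta(2\Delta/m)^{\varepsilon\Delta}\right)^j=o(1),
\]
because $d\le2m^\kappa$ and $\varepsilon\Delta\ge\kappa+1$.

Fix factors satisfying (a) and (b). Choose the entries of $M^e$ above the diagonal independently and uniformly from $\F_q\setminus\{0\}$. For a fixed $u$ as in (c), the entries $(M^eu)_j$ with $j\notin\supp u$ are independent. There are $(1+o(1))w$ of them, and each is zero with probability at most $1/(q-1)\le1/4$. Fewer than $w/4$ are nonzero with probability $e^{-\Omega(w)}$. There are at most $(qd)^{m^4}=e^{o(w)}$ vectors $u$, so a suitable matrix exists.
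\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dobrushin}]
If two positive weight vectors $W,W'$ have sums $Z\ge Z'$, then
\[
\|W/Z-W'/Z'\|_{TV}=\sum_c\big(W_c/Z-W'_c/Z'\big)_+\le\frac1Z\sum_c(W_c-W'_c)_+ .
\]
In Equation \ref{eq:conditional}, moving, adding or removing the penalty of one factor raises at most one weight and lowers at most one, each by at most $\eta$. It therefore changes the conditional law by at most $\eta/(q-\Delta\eta)=(1+o(1))\lambda$.

A change at site $j$ affects only the factors containing $j$. Thus $R_{ij}$ is at most $(1+o(1))\lambda$ times the number of factors containing both $i$ and $j$. By Lemma \ref{lem:exist}(a),
\[
\alpha(\pi)\le(1+o(1))\lambda\Delta w=a+o(1)\le\alpha .
\]
Finally, the product defining $\pi$ lies in $[1-m^2\eta,1]$, and $m^2\eta\le qm^4/d=o(d^{-1/2})$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:cycle} and \ref{lem:generic}}\label{pf:cycle}

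\begin{proof}[Proof of Lemma \ref{lem:cycle}]
For any representation and any state $z$,
\begin{equation}\label{eq:marginal}
P(k_\theta(z)_i=c)=\Big(1-\frac1d\Big)\mathbf 1\{c=z_i\}+\frac1d\pi_i(c\mid z).
\end{equation}
By genericity, each $z_j$ has exactly $\Delta$ penalized values, so each normalizing constant in Equation \ref{eq:conditional} equals $q-\Delta\eta$. There are $J-\Delta$ values $c$ that are not penalized in $z_0$ but are penalized in some $z_j$. For such $c$ and $j$,
\[
\pi_i(c\mid z_0)-\pi_i(c\mid z_j)=\frac\eta{q-\Delta\eta}\ge\lambda .
\]
By Equation \ref{eq:marginal}, the event $\{k_\theta(z_0)_i=c\ne k_\theta(z_j)_i\}$ has probability at least $\lambda/d$. These events are disjoint for different $c$. So, with $\sigma=\lambda(J-\Delta)$, the values $k_\theta(z_j)_i$ are not all equal with probability at least $\sigma/d$.

When they are not all equal, they change across at least two edges of the cycle. Hence the numbers $\tilde b_i(z_{j-1},z_j)$ sum to at least $2\sigma$, and they still sum to at least $\sigma$ when any one is omitted. It follows that
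\[
\sum_j\min\{\tilde b_i(z_{j-1},z_j),\sigma\}\ge2\sigma .
\]
Indeed, either no term is truncated, or one term contributes $\sigma$ and the others together contribute at least $\sigma$. Genericity gives $J\le q$ and so $\sigma\le\eta$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Fix two distinct views $(e,z|_e)$ and $(e',z'|_{e'})$. Write
\[
Q_e(z+\xi)=A+(z_i+\xi_i)B,\qquad Q_{e'}(z'+\xi)=A'+(z_i+\xi_i)B'.
\]
Condition on the set of sites selected by the noise. Then $A,A'$ are multilinear polynomials of degree at most $2$ in the selected variables $\xi_j$, $j\ne i$, and $B,B'$ are affine. The two translated views penalize different values unless the polynomial
\[
G=BB'(AB'-A'B)
\]
vanishes at $\xi$. We show that $G$ is a nonzero polynomial with probability $1-o(1)$.

Each site is selected with probability at least $m^{-5}/2$. By Equation \ref{eq:sizes}, any given set of at least $w/5$ sites contains two selected sites other than $i$ with probability $1-o(1)$. Applying this to $e$ and $e'$ shows that $B$ and $B'$ are nonzero, because the off-diagonal matrix entries are nonzero.

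Suppose that $e=e'$, and let $u=(z'-z)|_e$. Then $u\ne0$ and $u_i=0$. The difference $B'-B$ is constant, and the coefficient of $\xi_j$ in the affine function $A'-A$ is $(M^eu)_j$. Thus the coefficient of $\xi_j^2$ in
\[
AB'-A'B=A(B'-B)-(A'-A)B
\]
is $-(M^eu)_jM^e_{ij}$. By Lemma \ref{lem:exist}(c), this is nonzero for some selected $j\ne i$ with probability $1-o(1)$.

Suppose that $e\ne e'$. By Lemma \ref{lem:exist}(a), with probability $1-o(1)$ there are two selected sites $j,l\in e\setminus e'$. Write $A=A_0+\xi_jA_1$ and $B=B_0+\xi_jM^e_{ij}$, where $A_0,A_1,B_0$ do not involve $\xi_j$. Neither do $A'$ and $B'$. If $AB'=A'B$, then $A_0B'=A'B_0$ and $A_1B'=A'M^e_{ij}$. Since $B'\ne0$, this gives $M^e_{ij}A_0=A_1B_0$. That is impossible, because the coefficient of $\xi_l^2$ is zero on the left and $M^e_{jl}M^e_{il}\ne0$ on the right.

A nonzero polynomial of degree at most $5$ vanishes at a uniformly random point with probability at most $5/q$, by the Schwartz--Zippel lemma \cite{schwartz}. So each pair of views fails with probability at most $5/q+o(1)\le6/q$. Since $J\ge\Delta\ge2$, every view belongs to a pair. A union bound over the fewer than $J^2/2$ pairs proves the lemma.
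\end{proof}

\subsection{Proof of Lemma \ref{lem:spread}}\label{pf:spread}

Fix $t\in[m^{-5},\tau]$, and let $\xi=\xi_t$ be independent of $v$. Put
\[
b_i^*=E\big[b_i(x+\xi,\,x+\xi+u_0+v)\big].
\]
It suffices to prove that
\begin{equation}\label{eq:goal}
\sum_ib_i^*\ge a\big(2E|S|-|C|\big)-7\varepsilon m .
\end{equation}
Indeed, the right side is at most $2m$, the rate $b$ is nonnegative, and the omitted times form a fraction $1/m$ of $[0,\tau]$. Averaging over $t$ therefore loses at most $2\le\varepsilon m$.

\medskip\noindent\textbf{Step 1: The noise hides $v$.}
The coordinates of $\xi$ have a common mass function $f\ge1/\Lambda$, where $\Lambda=2qm^5$. For a fixed vector $v$, the density of $\xi+v$ with respect to $\xi$ is
\[
\ell_v(\xi)=\prod_{j\in\supp v}\frac{f(\xi_j-v_j)}{f(\xi_j)} .
\]
In $E_\xi[\ell_v\ell_{v'}]$, a site in just one support contributes a factor $1$, and a site in both contributes at most $\Lambda$. Let $v'$ be an independent copy of $v$. By Condition \ref{eq:spread},
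\[
E_\xi\big[(E_v\ell_v)^2\big]\le E\big[\Lambda^{|\supp v\cap\supp v'|}\big]
\le E\Big[\sum_{H\subset\supp v'}(\Lambda m^{-14})^{|H|}\Big]
\le(1+\Lambda m^{-14})^m .
\]
The last expression is $1+O(m^{-8})$. The Cauchy--Schwarz inequality gives $\|\mathcal L(\xi+v)-\mathcal L(\xi)\|_{TV}=O(m^{-4})$. Convolution does not increase total variation distance, so for independent copies $v_1,\ldots,v_L$ of $v$,
\begin{equation}\label{eq:hide}
\|\mathcal L(\xi+v_1+\cdots+v_L)-\mathcal L(\xi)\|_{TV}=O(Lm^{-4}).
\end{equation}

\medskip\noindent\textbf{Step 2: Construct a cycle.}
Let $p_e=P(\supp v\text{ meets }e)$. Fix a site $i$ that lies in no factor of $\Gamma(C)$, and put $p(i)=\sum_{e\ni i}p_e\le\Delta$. In this step and the next, we prove that
\begin{equation}\label{eq:site}
b_i^*\ge2(1-\varepsilon)\lambda p(i)-O(\lambda m^{-2}).
\end{equation}
This is trivial if $p(i)<m^{-2}$. Otherwise, let
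\[
L=\left\lceil\frac\Delta{\varepsilon p(i)}\right\rceil=O(m^2).
\]
Take independent copies $v_1,\ldots,v_{2L}$ of $v$, independent of $\xi$, with indices modulo $2L$. Define
\begin{align*}
z_j&=x+\xi+v_{j+1}+\cdots+v_{j+L},\\
z_j'&=z_j+u_0+v_{j+L+1}=z_{j+1}+u_0+v_{j+1}.
\end{align*}
The states $z_0,z_0',z_1,z_1',\ldots,z_{2L}=z_0$ form a cycle with $4L$ edges. Each edge joins a state $z$ to $z+u_0+v_j$ for some $j$, where $z$ is $x+\xi$ plus $L$ copies of $v$ other than $v_j$. By Equation \ref{eq:hide} and $0\le b_i\le q\lambda$,
\begin{equation}\label{eq:average}
\frac1{4L}E\Big[\sum_{\text{edges}}b_i\Big]=b_i^*+O(\lambda m^{-2}).
\end{equation}

Let $\mathcal E$ be the event that the supports of the $v_j$ are pairwise disjoint and do not contain $i$. Condition \ref{eq:spread} gives
\[
P(\mathcal E^c)\le\big((2L)^2m+2L\big)m^{-14}=O(m^{-9}).
\]
Since $i\notin C$, on $\mathcal E$ all states of the cycle have the same $i$th coordinate. Their diameter is at most $(2L+1)m\le m^4$.

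\medskip\noindent\textbf{Step 3: Count the views.}
Work on $\mathcal E$ and fix $e\ni i$. Let $h_e$ be the number of the $v_j$ whose supports meet $e$. Since $u_0$ vanishes on $e$, two states of the cycle agree on $e$ exactly when their defining sums contain the same subset of these $h_e$ vectors. Each vector enters once and leaves once around the cycle, so $e$ has at most $2h_e+1$ views. We claim that it has at least $2h_e-1$.

Group the vectors into the pairs $\{v_j,v_{j+L}\}$, $1\le j\le L$. Call a pair active if at least one member meets $e$. Suppose that $l$ pairs are active, and that in $l'$ of them both members meet $e$. Then $h_e=l+l'$. The claim is trivial for $l=0$, so assume $l\ge1$.

Each unprimed state contains one member of each pair. It contains the second members of an initial segment of the pairs and the first members of the rest, or the reverse. These states give $2l$ views of $e$.

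Each primed state contains both members of exactly one pair. Each pair occurs in this way in two primed states, which make opposite choices in all the other pairs. So each of the $l'$ pairs gives two further views if $l\ge2$, and one further view if $l=1$. In the latter case $l'\le1$, and the claim follows.

Put $h=\sum_{e\ni i}h_e$. We have shown that on $\mathcal E$ the number of views at $i$ satisfies
\[
2h-\Delta\le J\le2h+\Delta .
\]
Given the $v_j$, Lemma \ref{lem:generic} shows that the cycle fails to be generic with probability at most $3(2h+\Delta)^2/q$. When it is generic, Lemma \ref{lem:cycle} bounds the sum of $b_i$ over its edges below by $4\lambda(h-\Delta)$. Since $h\le2L\Delta$,
\begin{equation}\label{eq:edges}
E\Big[\sum_{\text{edges}}b_i\Big]\ge4\lambda\left(E[h]-\Delta-\frac3qE[h(2h+\Delta)^2]-2L\Delta P(\mathcal E^c)\right).
\end{equation}

The variable $h$ is a sum of $2L$ independent variables with values in $[0,\Delta]$, and its mean is $2Lp(i)\le2\Delta/\varepsilon+2\Delta$. Expanding the cube gives $E[h^3]\le(E[h]+\Delta)^3\le(3\Delta/\varepsilon)^3$. By Minkowski's inequality and the choice of $q$,
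\[
\frac3qE[h(2h+\Delta)^2]\le\frac3{2q}\Big(\frac{7\Delta}\varepsilon\Big)^3\le\Delta .
\]
Equations \ref{eq:average} and \ref{eq:edges} now give $b_i^*\ge2\lambda p(i)-2\lambda\Delta/L-O(\lambda m^{-2})$. Since $\Delta/L\le\varepsilon p(i)$, this proves Equation \ref{eq:site}.

\medskip\noindent\textbf{Step 4: Sum over the sites.}
We have $|\Gamma(C)|\le\Delta m$. By Lemma \ref{lem:exist}(a), each factor $e$ has $(1+o(1))w$ sites that lie in no factor of $\Gamma(C)\setminus\{e\}$. Also
\[
\sum_{e\notin\Gamma(C)}p_e=E|\Gamma(S)|-|\Gamma(C)|.
\]
By Equation \ref{eq:site} and $\lambda d\le m^2$, the sites that lie in no factor of $\Gamma(C)$ contribute to $\sum_ib_i^*$ at least
\[
2(1-2\varepsilon)\lambda w\big(E|\Gamma(S)|-|\Gamma(C)|\big)-O(1).
\]

There are at least $(1-o(1))w|\Gamma(C)|$ other sites. Fix $v$, and let $i\notin S$ be one of them. The two states $x+\xi$ and $x+\xi+u_0+v$ have between $\Delta+1$ and $2\Delta$ views at $i$. By Lemma \ref{lem:generic}, they are generic with probability at least $1-12\Delta^2/q\ge1-\varepsilon$. In that case Lemma \ref{lem:cycle}, applied to a cycle of length two, gives $b_i\ge\lambda$. At most $m$ sites lie in $S$, so these other sites contribute at least $(1-2\varepsilon)\lambda w|\Gamma(C)|-O(1)$.

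Add the two contributions, and use $\lambda w=a/\Delta$, $|\Gamma(C)|\le\Delta|C|$ and Lemma \ref{lem:exist}(b). We get
\begin{align*}
\sum_ib_i^*&\ge(1-2\varepsilon)\frac a\Delta\big(2E|\Gamma(S)|-|\Gamma(C)|\big)-O(1)\\
&\ge(1-2\varepsilon)a\big(2E|S|-|C|-2\varepsilon m\big)-O(1)\\
&\ge a\big(2E|S|-|C|\big)-6\varepsilon m-O(1).
\end{align*}
This proves Equation \ref{eq:goal}.\qed

\subsection{Proof of Lemma \ref{lem:guess}}\label{pf:guess}

Let $\mathcal F_n$ be generated by the maps and flagging coins of the first $n$ iterations, and put
\[
\beta_{n,i}=P(\text{site $i$ is flagged at iteration }n\mid\mathcal F_{n-1},X_n).
\]
Given $\mathcal F_{n-1}$ alone, this flag has probability at most $\eta/d$. Every possible value of $X_n$ has conditional probability at least $1/(2qd)$, by Equation \ref{eq:conditional}. There are at most two flags in an iteration. Therefore
\begin{equation}\label{eq:beta}
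\beta_{n,i}\le2q\eta,\qquad\sum_i\beta_{n,i}\le2,\qquad
E\Big[\sum_i\beta_{n,i}\Bigm|\mathcal F_{n-1}\Big]\le\eta .
\end{equation}
Call a flag at site $i$ and iteration $n$ \emph{early} if $\beta_{1,i}+\cdots+\beta_{n,i}\le\sqrt\eta$, and \emph{late} otherwise. If $|F(t)\cap C(X(t))|\ge\varepsilon m$, then by time $t$ at least $\varepsilon m/4$ iterations have produced an early flag in $C(X(t))$, or at least $\varepsilon m/4$ have produced a late flag.

\medskip\noindent\textbf{Step 1: Early flags.}
Condition on the Poisson clock and on the entire path $(X_n)_{n\ge0}$. The set $C(X(t))$ is then fixed. Since the maps are independent, the path after iteration $n$ is conditionally independent of $\mathcal F_n$ given $X_n$. So $\beta_{n,i}$ is still the probability of a flag at $i$, given $\mathcal F_{n-1}$ and this additional information. Whether that flag would be early is determined by the same information.

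The conditional probabilities of early flags in $C(X(t))$ thus sum to at most $m\sqrt\eta$. By Equation \ref{eq:count}, the first alternative has probability at most $(m\sqrt\eta)^{\varepsilon m/4}$.

\medskip\noindent\textbf{Step 2: Late flags.}
We now remove the conditioning. Let $V(t)$ be the sum of $\beta_{n,i}$ over all sites and all iterations up to time $t$. By Equation \ref{eq:beta}, its jumps lie in $[0,2]$ and its mean rate of increase is at most $\eta d\le qm^2$. Since $e^y-1\le4y$ on $[0,2]$, we have $E[e^{V(t_0)}]\le e^{4qt_0m^2}$. Hence
\[
P(V(t_0)>m^3)\le e^{-m^3/2}.
\]

A late flag at site $i$ and iteration $n$ requires
\[
\beta_{1,i}+\cdots+\beta_{n-1,i}>\sqrt\eta-2q\eta\ge\sqrt\eta/2 .
\]
The set of such sites is determined by $\mathcal F_{n-1}$. While $V\le m^3$, it has at most $2m^3/\sqrt\eta$ members, and each is flagged at rate at most $\eta$. By Equation \ref{eq:count}, the second alternative has probability at most $(2t_0m^3\sqrt\eta)^{\varepsilon m/4}+e^{-m^3/2}$.

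\medskip
By Equation \ref{eq:sizes}, both $m\sqrt\eta$ and $2t_0m^3\sqrt\eta$ are at most $m^{-\kappa/4}$. Since $\kappa\varepsilon\ge300$, the total probability is at most
\[
2m^{-\kappa\varepsilon m/16}+e^{-m^3/2}\le m^{-17m},
\]
as required.\qed

\subsection{Proof of Lemma \ref{lem:escape}}\label{pf:escape}

The statement is unchanged by running the iterations at Poisson times. We start with no flags, so $\Phi(0)=|S(0)|\ge m/2$. Let $\zeta$ be the first time that $|S(t)|>m$. Before $\zeta$ we have $\Phi\le2m$.

Divide time into blocks $(j\tau,(j+1)\tau]$. Write $\Phi_j=\Phi(j\tau)$, and let $\mathcal G_j$ be the history up to time $j\tau$. Every birth increases $\Phi$ by at least $1$, and a flagged birth increases it by $2$. A death at $i$ decreases it by $1+\mathbf 1\{i\in T\}$.

\medskip\noindent\textbf{Step 1: Births in one block.}
Consider the first iteration in block $j$ that changes $U$. Let $Z_j$ be the number of births plus the number of flags at that iteration, and let $Z_j=0$ if there is no such iteration. Then $0\le Z_j\le4$, and births increase $\Phi$ by at least $Z_j$ during the block. We claim that if $|S(j\tau)|\le m$ and $j\tau$ is not deficient, then
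\begin{equation}\label{eq:block}
E[Z_j\mid\mathcal G_j]\ge\mu_j:=\tau(2a\Phi_j-21\varepsilon m).
\end{equation}
For all other blocks we set $\mu_j=0$, so that $\mu_j\le4\tau m$ always.

To prove the claim, condition on $\mathcal G_j$, and let $x=X(j\tau)$ and $u=U(j\tau)$. If $P(Z_j\ge1)\ge4\tau m$, we are done. Suppose not. A change of $U$ without a birth requires one of the copies to change at a site of $\supp u$, and this happens at rate at most $2m$. Hence $U$ changes during the block with probability at most $6\tau m$.

Up to the first change, births and flags together accrue at rate at least $2b(X(t),X(t)+u)$. Since $b\le qm^2$,
\[
E[Z_j]\ge2\int_0^\tau\Big(E\big[b(X(j\tau+t),X(j\tau+t)+u)\big]-6q\tau m^3\Big)\mathrm dt .
\]

Whatever the representation, $X$ by itself is a Gibbs sampler. Its full conditionals are within $\Delta\eta$ of uniform in total variation. So for $t\le\tau$, the law of $X(j\tau+t)$ is within $\tau d\Delta\eta=O(m^{-2})$ of the law obtained by redrawing sites uniformly, which is $\mathcal L(x+\xi_t)$. Using $b\le qm^2$ again, we obtain $E[Z_j]\ge2\tau(\bar b(x,u)-O(1))$. As $j\tau$ is not deficient, Equation \ref{eq:block} follows.

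\medskip\noindent\textbf{Step 2: Deaths.}
Suppose that $x_i\ne y_i$. Each value $c$ differs from at least one of $x_i,y_i$. Equations \ref{eq:conditional} and \ref{eq:marginal} therefore give
\[
P\big(k_\theta(x)_i=k_\theta(y)_i=c\big)\le\frac1{d(q-\Delta\eta)}.
\]
Summing over $c$, each disagreement dies at rate at most $q/(q-\Delta\eta)\le1+\varepsilon$.

Let $D(t)$ be the total decrease of $\Phi$ caused by deaths up to time $t\wedge\zeta$. Its jumps are at most $4$. Before $\zeta$, its mean rate of increase is at most $\Phi(t)+2\varepsilon m\le3m$.

\medskip\noindent\textbf{Step 3: Concentration.}
Let $\delta=\varepsilon/(24t_0)$. For $z\in[0,4]$, we have $e^{-\delta z}\le1-\delta(1-2\delta)z$ and $e^{\delta z}\le1+\delta(1+4\delta)z$. By Steps 1 and 2, the processes
\begin{gather*}
\exp\Big(-\delta\sum_{j<l}Z_j+\delta(1-2\delta)\sum_{j<l}\mu_j\Big),\\
\exp\Big(\delta D(t)-\delta(1+4\delta)\int_0^{t\wedge\zeta}\big(\Phi(t')+2\varepsilon m\big)\mathrm dt'\Big)
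\end{gather*}
are supermartingales, indexed by $l$ and $t$ respectively. Up to time $t_0$, both $2\delta\sum\mu_j$ and $4\delta\int(\Phi+2\varepsilon m)$ are at most $\varepsilon m/2$. By the maximal inequality, with probability at least $1-2e^{-\delta\varepsilon m/2}$ we have, for all $l\tau\le t_0$ and $t\le t_0$,
\begin{equation}\label{eq:concentration}
\sum_{j<l}Z_j\ge\sum_{j<l}\mu_j-\varepsilon m,\qquad
D(t)\le\int_0^{t\wedge\zeta}\big(\Phi(t')+2\varepsilon m\big)\mathrm dt'+\varepsilon m .
\end{equation}

Before $\zeta$, iterations containing a death occur at rate at most $2m$. By Equation \ref{eq:count}, $D$ increases by more than $\varepsilon m$ in a given block with probability at most $(2m\tau)^{\varepsilon m/4}$. There are $O(m^4)$ blocks starting by time $t_0$. Combining these bounds with Lemma \ref{lem:deficient}, there is a constant $c_0>0$ such that all of the following hold with probability at least $1-e^{-c_0m}$:
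\begin{enumerate}
\item[(i)] Equation \ref{eq:concentration} holds.
\item[(ii)] $D$ increases by at most $\varepsilon m$ in each block starting by time $t_0$.
\item[(iii)] No time $j\tau\le t_0$ is deficient.
\end{enumerate}

\medskip\noindent\textbf{Step 4: Growth.}
Work on this event, and let $l\tau\le t_0$ with $l\tau<\zeta$. By (ii), $\Phi(t)\le\Phi_{j+1}+\varepsilon m$ throughout each block $j<l$. Therefore
\[
\int_0^{l\tau}\big(\Phi(t)+2\varepsilon m\big)\mathrm dt\le\tau\sum_{j<l}(\Phi_j+3\varepsilon m)+2m\tau .
\]
Since $\Phi_l\ge\Phi_0+\sum_{j<l}Z_j-D(l\tau)$, properties (i) and (iii) give
\[
\Phi_l\ge\frac m2-3\varepsilon m+\tau\sum_{j<l}(g\Phi_j-24\varepsilon m).
\]
If $\Phi_j\ge m/4$, then $g\Phi_j-24\varepsilon m\ge gm/8$, because $\varepsilon=g/200$. By induction on $l$,
\[
\Phi_l\ge\frac m2-3\varepsilon m+\frac{gm}8\,l\tau .
\]
The right side exceeds $2m$ once $l\tau\ge16/g$. As $t_0=17/g$, this forces $\zeta\le t_0$. Finally, (ii) gives $\Phi(t)\ge m/2-4\varepsilon m\ge m/4$ for every $t<\zeta$. So $|S(t)|\ge\Phi(t)/2\ge m/8$ until the distance rises above $m$.\qed

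\end{document}
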